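# Resource-efficient Certification of Policies for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware exploration saves resources by trying cheap actions and letting a reward model predict the expensive ones. The resulting policy is only as reliable as that model. We study the least cost of a *certificate*: an experiment that returns a policy when a predicted reward function is correct, and is unlikely to return a bad policy when it is not. We consider linear contextual bandits of any dimension, including tabular ones. We assume a known finite context distribution, $K$ actions, known costs, unknown sub-Gaussian noise, and a parameter set given by $m$ quadratic constraints.

In the worst case over predictions, the least cost is the value of a reward-free stopping problem, up to logarithmic factors in cost and a factor $O(\sqrt{K\log(Km)})$ in accuracy. The lower bound covers all adaptive algorithms, while the matching sampler never looks at a reward. A Frobenius-norm design criterion characterizes static samplers in the same sense, and these can be polynomially more expensive. For $n$ equally likely contexts, fixed $K$, action-dependent costs and arbitrary bounded rewards, checking a sufficiently accurate prediction adds only $\widetilde O\big((c_{\max}+\sqrt{n\,c_{\min}c_{\max}})/\epsilon^2\big)$ to the cost of obtaining it.

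## 1 Introduction

Experiments on personalized interventions are paid for in money or time, and the interventions can differ in price by orders of magnitude. Anonymous (n.d.) posed the problem of learning a near-optimal contextual policy at the least total cost. Their algorithms favor cheap actions and rely on a parametric model to transfer what is learned to expensive ones. They prove bounds on the number of samples and leave general guarantees on cost open.

Their court-appearance application shows both the appeal and the risk of this approach. Giving a client no transport assistance is nearly free, while a ride is expensive. An experiment that seldom offers rides is cheap, but its conclusions about rides rest on the model. Offering rides to every kind of client would remove the doubt, along with the savings. How much must be spent to *check* the model's recommendation?

Checking calls for a different experiment from learning. A learner has to locate the errors in a prediction. A checker only has to notice that errors exist, and can do so by looking for correlated residuals among similar observations. It can therefore concentrate expensive actions on a small random part of the population and use cheap actions while it waits for that part to recur.

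We make this trade-off precise under the assumptions of Section 3. The first two results concern the worst case over predictions. They are tight up to logarithms in cost and a factor $O(\sqrt{K\log(Km)})$ in accuracy.

- **All algorithms.** For every known finite context distribution, feature map and cost function, a reward-free quantity $T(\epsilon)$ determines the cost of certification. A sampler that ignores rewards attains it (Theorem 6.1).
- **Static algorithms.** When all sampling policies are drawn in advance, a convex design criterion $T_{\rm stat}(\epsilon)$ determines the cost (Theorem 6.2). The two quantities agree up to absolute constants once $\epsilon$ is small enough for the instance, but in general they differ polynomially (Proposition 5.2).
- **No structural assumptions.** For arbitrary bounded rewards, fixed $K$ and small $\epsilon$, we evaluate both quantities in closed form (Proposition 5.1). For uniform contexts and action-dependent costs, an explicit test protects any learning procedure against model error at an additive price (Corollary 6.3).

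Section 7 lists what remains open.

## 2 Related Work

**Pure exploration in contextual bandits.** Zanette et al. (2021) introduced the planner and sampler architecture that Anonymous (n.d.) adapt to costs. Brunskill et al. (2026) let the learner choose contexts. Li et al. (2022) give instance-dependent bounds in terms of a quantity $\rho$. Their lower bound changes measure to one alternative at a time, and their upper bound has an extra factor $\log|\Pi|$, where $\Pi$ is the policy class. For $n$ equally likely contexts, unit costs and fixed $K$, one has $\rho=O(\epsilon^{-2})$, whereas certification costs about $\sqrt n\,\epsilon^{-2}$.

**Verification and value estimation.** Karnin (2016) separates exploration from verification in structured bandits. Goldwasser et al. (2021) show that verifying a learner can be cheaper than learning. Kong et al. (2020) and Lee et al. (2023) estimate optimal values with sublinearly many samples under distributional assumptions.

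The closest precedents for our static results concern norm estimation in the non-contextual bandit on the Euclidean ball. Maiti et al. (2026) repeat randomly chosen directions. Meisami (2026) shows that a randomized multiscale design beats every deterministic one polynomially, and uses Gaussian priors for the lower bounds. Our testing problem has arbitrary geometry, unequal costs, and contexts that cannot be repeated at will.

**Goodness-of-fit testing.** Quadratic statistics and least favorable mixtures are standard in minimax testing (Ingster & Suslina, 2003). Ingster & Sapatinas (2009) use optimally weighted U-statistics for a given random design. The $2/3$-norm in Proposition 5.1 is familiar from Valiant & Valiant (2017). Balcan et al. (2012) study testers that label a few points of a large sample. Here the sampling rule is optimized, and the lower bound has to cover every adaptive rule.

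**Experimental design.** Chernoff (1959) designs sequential tests by maximizing a Kullback–Leibler rate, which is optimal as the error probability vanishes. Bischoff & Miller (2006) study fixed designs for lack-of-fit tests. Our geometric allocation over scales is Levin's work-investment device (see Goldreich, 2017). Our lower bound uses the method of mixtures, as in Abbasi-Yadkori et al. (2011).

## 3 Setting

Contexts are i.i.d. from a known distribution $\mu$ with full support on a finite set $\mathcal S$. There are $K\ge2$ actions with known costs $c(s,a)>0$. A known feature map $\phi(s,a)$ spans $\mathbb R^d$, and the mean reward is $r(s,a)=\phi(s,a)^\top\theta^\star$. The noise is independent across rounds, centered and 1-sub-Gaussian. Its law is unknown and may depend on $(s,a)$.

All that we trust about $\theta^\star$ is that it lies in
$$\Theta=\{\theta:\theta^\top Q_j\theta\le1,\ j=1,\dots,m\},\qquad Q_j\succeq0,$$
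and we assume $|\phi(s,a)^\top\theta|\le1$ on $\Theta$. The linear model of Anonymous (n.d.) is the case $m=1$, $Q_1=I$. The *tabular* model has $\phi(s,a)=e_{s,a}$ and $\Theta=[-1,1]^{K|\mathcal S|}$, so it assumes only that mean rewards are bounded.

Before each round, an algorithm decides whether to continue. If it does, it sees a context, chooses an action, pays for it and receives a reward. On stopping, it returns a policy or abstains. The regret of a policy $\pi$ is $\mathbb E_s[\max_a r(s,a)-r(s,\pi(s))]$.

Let $\delta\le1/2$. Each of the following properties is required for every admissible noise law.

- An algorithm is **$(\epsilon,\delta)$-sound** if, for every $\theta^\star\in\Theta$, it returns a policy with regret above $\epsilon$ with probability at most $\delta$.
- It **certifies** a prediction $\theta_0\in\Theta$ if it returns a policy with probability at least $1-\delta$ when $\theta^\star=\theta_0$.

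We want the least expected cost at $\theta^\star=\theta_0$ of a sound algorithm that certifies $\theta_0$, in the worst case over $\theta_0$. A PAC algorithm for $\Theta$ is sound and certifies every prediction, so our lower bounds apply to PAC algorithms too.

A sampler is **static** if the number of rounds and the policy for each round are drawn in advance. A **plan** may use earlier contexts, earlier actions and private randomness, but no rewards. Both can be run when rewards arrive only after the experiment ends.

**Notation.** Let $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and inner product, and let $\|x\|_W^2=x^\top Wx$. Write $\bar c_\pi=\mathbb E\,c(s,\pi(s))$ and $c_0=\mathbb E_s\min_a c(s,a)$. The decision to continue precedes the context, so every algorithm satisfies
$$c_0\,\mathbb E[\text{rounds}]\le\mathbb E[\text{cost}].\tag{1}$$
The constants $C_1,\dots,C_4$ and those hidden in $O$ and $\Omega$ are absolute. A tilde hides logarithmic factors.

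## 4 Algorithms

A prediction can be wrong in many small ways at once, so we describe errors by their second moments. Let $z(s,a)=\phi(s,a)-\frac1K\sum_{a'}\phi(s,a')$ and define
$$\ell(\Gamma)=\mathbb E_s\Big(\sum_a\|z(s,a)\|_\Gamma^2\Big)^{1/2},\qquad \mathcal G_\epsilon=\{\Gamma\succeq0:\ \operatorname{tr}(Q_j\Gamma)\le1\ \forall j,\ \ \ell(\Gamma)\ge\epsilon\}.$$
The set $\mathcal G_\epsilon$ is convex and compact. Writing $u=\theta^\star-\theta_0$, Appendix B.1 shows that
$$\text{the greedy policy of $\theta_0$ has regret above }3\epsilon\quad\Longrightarrow\quad uu^\top/4\in\mathcal G_\epsilon.\tag{2}$$
If $\mathcal G_\epsilon$ is empty, no data are needed. We assume from now on that it is nonempty.

Each algorithm below describes one *run*, which may raise an alarm. The full procedure makes $O(\log(1/\delta))$ independent runs. It abstains if more than half raise an alarm, and otherwise returns the greedy policy of $\theta_0$.

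### 4.1 Static Certification

Let $A_\pi=\mathbb E[\phi(s,\pi(s))\phi(s,\pi(s))^\top]/\bar c_\pi$ be the information per unit cost of $\pi$. Define
$$\kappa(\Gamma)=\max_\pi\|A_\pi^{1/2}\Gamma A_\pi^{1/2}\|_F,\qquad T_{\rm stat}(\epsilon)=\max_{\Gamma\in\mathcal G_\epsilon}\frac1{\kappa(\Gamma)}.\tag{3}$$
The norm equals $\|\Gamma^{1/2}A_\pi\Gamma^{1/2}\|_F$, which is convex in $A_\pi$, so a deterministic policy attains the maximum. Replacing the Frobenius norm by the trace would give a Chernoff-type Kullback–Leibler criterion.

A *design* is a distribution $\nu$ over pairs $(\pi,H)$ with $H\succeq0$ and $\|A_\pi^{1/2}HA_\pi^{1/2}\|_F\le1$. Put $W=\mathbb E_\nu[A_\pi HA_\pi]$. The planner chooses $\nu$ to maximize $\min_{\Gamma\in\mathcal G_\epsilon}\langle W,\Gamma\rangle$ and sets $b=T_{\rm stat}(\epsilon)$.

> **Algorithm 1: Block sampler.** Input: design $\nu$, scale $b\ge c_0$, prediction $\theta_0$.
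>
> Set $J=\lceil\log_2(4b/c_0)\rceil$, $R=8(J+7)$ and $b_j=400b/2^j$. For $j=0,\dots,J$, repeat the following $2^j$ times.
>
> 1. Draw $(\pi,H)\sim\nu$.
> 2. Perform $R$ trials. In each, play $\pi$ for two independent blocks of $\mathrm{Poisson}(b_j/\bar c_\pi)$ rounds. Let $Z$ and $Z'$ be the sums of $\phi_t(r_t-\phi_t^\top\theta_0)$ over the two blocks.
> 3. Raise an alarm if $Z^\top HZ'>100b_j$ in more than half of the trials.

The samplers of Zanette et al. (2021) and Anonymous (n.d.) redraw the policy for every context. Algorithm 1 keeps it for whole blocks. Corollary 6.3 shows that this can save a polynomial factor.

### 4.2 Certification with Memory of Contexts

For a list $X$ of context–action pairs with features $\phi_1,\phi_2,\dots$, let $F_X(\Gamma)$ be the matrix with zero diagonal and off-diagonal entries $\phi_t^\top\Gamma\phi_{t'}$. These entries are the covariances between distinct residuals when the error has covariance $\Gamma$. Define
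$$T(\Gamma)=\inf\big\{\mathbb E[\text{cost}]:\text{ plans that stop almost surely with }\|F_X(\Gamma)\|_F\ge1\big\},\qquad T(\epsilon)=\sup_{\Gamma\in\mathcal G_\epsilon}T(\Gamma).\tag{4}$$
By (1), $T(\epsilon)\ge c_0$. It is finite by Theorem 6.2(c). Set
$$L=\log\frac{2KT(\epsilon)}{c_0},\quad \lambda=C_4L,\quad\Lambda=205\lambda,\quad M=\lceil(16\Lambda)^2\rceil,\quad N=M\Big\lceil\frac{4T(\epsilon)}{c_0}\Big\rceil.$$

The planner considers plans with at most $N$ rounds and expected cost at most $2MT(\epsilon)$. Along with its list $X$, each plan outputs a symmetric matrix $H$ indexed by the rounds, with zero diagonal and $\|H\|_F\le1$. The planner picks one that maximizes $\min_{\Gamma\in\mathcal G_\epsilon}\mathbb E\langle H,F_X(\Gamma)\rangle$.

> **Algorithm 2: Thinned sampler.** Input: the plan, prediction $\theta_0$.
>
> For $j=0,\dots,\lceil\log_2(4N)\rceil$, set $p=2^{-j}$ and repeat the following $2^j$ times.
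>
> 1. Execute the plan. Before round $t$, draw $\xi_t\sim\mathrm{Bernoulli}(p)$, hidden from the plan.
> 2. If $\xi_t=1$, give the plan a real context, take its action, and set $y_t=r_t-\phi_t^\top\theta_0$. Otherwise give it a context simulated from $\mu$, pay nothing, and set $y_t=0$.
> 3. When the plan outputs $H$, raise an alarm if
> $$|y^\top Hy|>\lambda\Big(\sum_{t,t'}\xi_t\xi_{t'}H_{tt'}^2\Big)^{1/2}\quad\text{or, for some }t,\quad|(Hy)_t|>\lambda\Big(\sum_{t'}\xi_{t'}H_{tt'}^2\Big)^{1/2}.$$

## 5 Examples

We evaluate the two criteria analytically on two families. The calculations are in Appendix A.

### 5.1 Arbitrary bounded rewards

In the tabular model, write $\mu_s=\mu(s)$ and $c_s=\max_ac(s,a)$. Let $P=P_1+P_2+P_3$, where
$$P_1=\sum_s\mu_s\sqrt{c_s},\qquad P_2=c_0^{1/4}\sum_s\mu_s^{3/4}c_s^{1/4},\qquad P_3=c_0^{1/2}\Big(\sum_s\mu_s^{2/3}\Big)^{3/4}.$$

**Proposition 5.1.** *In the tabular model, $T_{\rm stat}(\epsilon)\le3KP^2/\epsilon^2$. If $\epsilon\le\min_s\mu_s/2$, then $T(\epsilon)\ge P^2/(90\epsilon^2)$. When $\mu_s$ and $c_s$ do not depend on $s$, the lower bound holds for all $\epsilon\le1/2$.*

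The term $P_1$ would remain even if waiting were free. The term $P_3$ pays for waiting until contexts recur, and $P_2$ couples the two prices. For $n$ equally likely contexts and costs that depend only on the action, $P^2$ has the order of
$$G:=c_{\max}+\sqrt{n\,c_{\min}c_{\max}}.$$

### 5.2 An instance where memory matters

Fix an integer $k\ge2$. A context consists of a uniformly random group $i\in[k^3]$ and an independent type. The type is *strong* with probability $k^{-2}$ and *weak* otherwise. The default action has feature $0$ and cost $k^{-2}$. The treatment costs $1$, with feature $e_i$ on a strong context and $e_i/\sqrt k$ on a weak one. Let $\Theta=[-1,1]^{k^3}$.

**Proposition 5.2.** *Here $T_{\rm stat}\big(1/(2\sqrt k)\big)\ge k^{3/2}/3$, while $T(\sigma/\sqrt k)=O(\sigma^{-4}k\log k)$ for $0<\sigma\le1/2$.*

A good plan treats the rare strong contexts and then follows up in the same groups. A static sampler cannot know which groups these will be.

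## 6 Theoretical Guarantees

All results are under the assumptions of Section 3, with $\mathcal G_\epsilon$ nonempty. Put
$$\epsilon_-=\frac{\epsilon}{C_1\sqrt{K\log(2Km)}}.$$

**Theorem 6.1 (The cost of certification).**

*(a) For every $\theta_0\in\Theta$, Algorithm 2 is $(3\epsilon,\delta)$-sound and certifies $\theta_0$. Its expected cost is $O\big(T(\epsilon)L^3\log(1/\delta)\big)$. Its sampling depends neither on rewards nor on $\theta_0$.*

*(b) Every $(\epsilon_-,1/100)$-sound algorithm that certifies $\theta_0=0$, adaptive or not, has expected cost $\Omega(T(\epsilon)/L)$ when $\theta^\star=0$ and the noise is standard Gaussian.*

The same data can be used to test every member of a finite working model $\mathcal F\subset\Theta$. Replace $\delta$ by $\delta/|\mathcal F|$ and return the greedy policy of any accepted member. By a union bound, this learner is sound on all of $\Theta$, and it returns a policy with probability at least $1-\delta$ whenever $\theta^\star\in\mathcal F$.

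**Theorem 6.2 (Static samplers).** *Let $L'=\log(2KT_{\rm stat}(\epsilon)/c_0)$.*

*(a) For every $\theta_0\in\Theta$, Algorithm 1 is $(3\epsilon,\delta)$-sound and has expected cost $O\big(T_{\rm stat}(\epsilon)L'^2\log(1/\delta)\big)$. It returns a policy with probability at least $1-\delta$ whenever $\|\theta^\star-\theta_0\|_W^2\le1/(160b)$.*

*(b) Every static $(\epsilon_-,1/100)$-sound algorithm that certifies $0$ has expected cost $\Omega(T_{\rm stat}(\epsilon)/\sqrt{L'})$.*

*(c) Always $T(\epsilon)=O(T_{\rm stat}(\epsilon))$. For each instance, $T(\epsilon)\ge T_{\rm stat}(\epsilon)/32$ for all sufficiently small $\epsilon$.*

Apply these theorems to Section 5.2, with accuracy $\epsilon$ equal to a small constant times $(k\log k)^{-1/2}$. Static samplers then pay $\widetilde\Omega(\epsilon^{-3})$, while Algorithm 2 pays $\widetilde O(\epsilon^{-2})$.

**Corollary 6.3 (The price of distrusting a model).** *Consider the tabular model with $n$ equally likely contexts and costs that depend only on the action.*

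*(a) Let $\epsilon\le1$. Any procedure that outputs an estimate $\hat r\in\Theta$ can be made $(\epsilon,\delta)$-sound by appending an explicit static test of expected cost $\widetilde O(KG\epsilon^{-2}\log(1/\delta))$. Given any $\hat r$ with $\mathbb E_s\sum_a(\hat r(s,a)-r(s,a))^2\le\epsilon^2/1280$, the test returns a policy with probability at least $1-\delta$.*

*(b) Let $\epsilon\le1/3$. Every $(\epsilon_-,1/100)$-sound algorithm that certifies $r=0$ pays $\widetilde\Omega(G/\epsilon^2)$ there under standard Gaussian noise. If it plays one fixed, possibly stochastic, policy for a predetermined number of rounds, it pays $\widetilde\Omega(\sqrt n\,c_{\max}/\epsilon^2)$.*

For example, let $K=2$ and suppose that a working model says the expensive action has twice the effect of the cheap one in every context. When this is true, cheap samples give the required $\hat r$, with probability $0.99$, at cost $O(nc_{\min}/\epsilon^2)$. Learning and checking together then cost $\widetilde O((nc_{\min}+c_{\max})/\epsilon^2)$. Estimating every cell directly costs of order $nc_{\max}/\epsilon^2$. Up to logarithms, the entire saving survives the check once $n\ge c_{\max}/c_{\min}$.

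## 7 Discussion and Conclusion

Anonymous (n.d.) ask whether longer horizons matter when costs are heterogeneous. For worst-case certification, and within the slack of our theorems, the answer has three parts. Holding a random policy over many rounds can save a polynomial factor. Remembering earlier contexts can save another. Reacting to rewards saves only logarithms.

Several questions remain. The accuracy slack grows like $\sqrt K$, so the characterization is sharpest for few actions. The lower bound is proved at the prediction $0$, and predictions with large reward gaps may be cheaper to certify. That proof also uses the freedom to vary the noise variance, so it does not cover a known noise law. Finally, the general planners need $\mu$, and we do not claim that they run in polynomial time.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

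Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript under review, n.d.

M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.

W. Bischoff and F. Miller. Optimal designs which are efficient for lack of fit tests. *Annals of Statistics*, 2006.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

Y. Ingster and T. Sapatinas. Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936, 2009.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

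Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.

Z. Li, L. Ratliff, H. Nassif, K. Jamieson, and L. Jain. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

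A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A Details of the Examples

### A.1 Proof of Proposition 5.1

**Upper bound.** Take $\Gamma\in\mathcal G_\epsilon$, and let $\sigma_s^2$ be the largest diagonal entry of $\Gamma/\kappa(\Gamma)$ in context $s$. Centering decreases a sum of squares, so
$$\epsilon\le\sqrt{K\kappa(\Gamma)}\sum_s\mu_s\sigma_s.$$
It suffices to show $\sum_s\mu_s\sigma_s\le\sqrt3P$.

Put $v_s=\mu_s^2\sigma_s^4$ and $\beta_s=\mu_sc_s$. For $U\subset\mathcal S$, consider the policy that plays the action attaining $\sigma_s$ on $U$ and a cheapest action elsewhere. Keeping only diagonal entries in (3) gives
$$\sum_{s\in U}v_s\le\Big(c_0+\sum_{s\in U}\beta_s\Big)^2.\tag{5}$$
Split the contexts into three classes.

1. If $\beta_s\ge c_0$, then (5) with $U=\{s\}$ gives $\sigma_s^2\le2c_s$. These contexts contribute at most $\sqrt2P_1$ to $\sum_s\mu_s\sigma_s$.
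2. Among the rest, those with $v_s\le9c_0\beta_s$ contribute at most $\sqrt3P_2$, since $\mu_s\sigma_s=\mu_s^{1/2}v_s^{1/4}$.
3. The remaining contexts have $\sum\beta_s<c_0$. Otherwise some subset of them would have $c_0\le\sum\beta_s\le2c_0$ and $\sum v_s>9c_0^2$, contradicting (5). Hence $\sum v_s\le4c_0^2$ on this class, and Hölder's inequality bounds its contribution by $\sqrt2P_3$.

**Lower bound.** For $i=1,2,3$, choose respectively
$$\sigma_s^4=c_s^2,\qquad\sigma_s^4=\frac{c_0c_s}{\mu_s},\qquad\sigma_s^4=\frac{c_0^2\,\mu_s^{-4/3}}{\sum_{s'}\mu_{s'}^{2/3}}.$$
Then $\sum_s\mu_s\sigma_s=P_i$. Let $\omega=2\epsilon^2/P_i^2$. Let $\Gamma$ be diagonal, with entry $\omega\sigma_s^2$ at one most expensive action of each context and zeros elsewhere.

We have $\ell(\Gamma)=\sqrt{(1-1/K)\omega}\,P_i\ge\epsilon$. The entries of $\Gamma$ are at most $2\epsilon^2/\mu_s^2$ in general, and at most $2\epsilon^2$ in the homogeneous case. So $\Gamma\in\mathcal G_\epsilon$ in the stated ranges.

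Take a plan of expected cost $B$ that is admissible in (4), and let $k_s$ count its purchases of the chosen action at $s$. Then
$$\|F_X(\Gamma)\|_F^2=\omega^2\sum_s\sigma_s^4k_s(k_s-1).$$
For $i=1$, this is at most $\omega^2(\text{cost})^2$, so $B\ge1/\omega$.

For $i=2,3$, truncate the plan after $n_0=\lfloor4B/c_0\rfloor$ rounds. By (1) and Markov's inequality, the truncated plan has $\mathbb E\|F_X\|_F^2\ge3/4$. For $i=2$, each purchase at $s$ is followed by at most $n_0\mu_s$ further arrivals of $s$ in expectation. Therefore
$$\mathbb E\|F_X\|_F^2\le2\omega^2n_0c_0\sum_sc_s\,\mathbb Ek_s\le8\omega^2B^2.$$
For $i=3$, counting all pairs of equal contexts gives
$$\mathbb E\|F_X\|_F^2\le\omega^2n_0^2\sum_s\mu_s^2\sigma_s^4\le16\omega^2B^2.$$
In every case $B\ge1/(5\omega)=P_i^2/(10\epsilon^2)$. Finally, $\max_iP_i\ge P/3$. ∎

### A.2 Proof of Proposition 5.2

Here $\ell(\Gamma)$ is the average of $\sqrt{\Gamma_{ii}}$ times a number between $1/\sqrt{2k}$ and $\sqrt{2/k}$. In particular, $I\in\mathcal G_{1/(2\sqrt k)}$.

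Suppose a deterministic policy treats $n_1$ strong and $n_2$ weak contexts. Then $k^3\bar c_\pi\ge\max\{k,\ n_1/k^2,\ n_2/2\}$. Bounding this maximum below by geometric means gives
$$\|A_\pi\|_F\le\frac{k^{-2}\sqrt{n_1}+k^{-1}\sqrt{n_2}}{k^3\bar c_\pi}\le(1+\sqrt2)k^{-3/2}.$$
This proves the first claim.

Now let $\Gamma\in\mathcal G_{\sigma/\sqrt k}$. By Jensen's inequality, the average of $\Gamma_{ii}^2$ is at least $\sigma^4/4$. In one *phase*, treat the next $k$ strong contexts, whose groups are $i_1,\dots,i_k$. Then treat the next weak context from each of those groups. Use the default action in all other rounds.

By the coupon-collector bound, a phase has expected length $O(k^3\log k)$ and expected cost $O(k\log k)$. It adds at least $\frac2k\sum_j\Gamma_{i_ji_j}^2$ to $\|F_X\|_F^2$. These lower bounds are i.i.d. across phases, lie in $[0,2]$, and have mean at least $\sigma^4/2$. By Wald's identity, their sum reaches $1$ within $6\sigma^{-4}$ phases in expectation. ∎

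## B Proofs of Theoretical Results

### B.1 Preliminaries

Let $\Gamma\in\mathcal G_\epsilon$ and let $\phi$ be a feature with $\|\phi\|_\Gamma>0$. The vector $\theta=\Gamma\phi/\|\phi\|_\Gamma$ satisfies $\theta\theta^\top\preceq\Gamma$, so it lies in $\Theta$. Hence
$$\|\phi\|_\Gamma=\phi^\top\theta\le1.\tag{6}$$
The features span $\mathbb R^d$, so $\mathcal G_\epsilon$ is compact. It is convex because $\ell$ is concave.

To prove (2), let $a^\star$ be optimal at $s$ and let $a_0$ be greedy for $\theta_0$. The regret at $s$ is at most
$$(z(s,a^\star)-z(s,a_0))^\top u\le\sqrt2\Big(\sum_a(z(s,a)^\top u)^2\Big)^{1/2}.\tag{7}$$
Regret above $3\epsilon$ thus implies $\ell(uu^\top/4)>\epsilon$. Also $u/2\in\Theta$, since $\Theta$ is convex and symmetric. This proves (2). We will also use that a residual $r_t-\phi_t^\top\theta_0$ has conditional mean at most $2$ in absolute value and conditional second moment at most $5$.

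**Lemma B.1 (Levin's device).** *Let $\tau>0$, $Y\le2^{J+1}\tau$ and $\mathbb EY\ge8\tau$. For each $j=0,\dots,J$, draw $2^j$ independent copies of $Y$. With probability at least $1-e^{-7}$, some copy at some level $j$ is at least $2^j\tau$.*

*Proof.* Pointwise, $Y\le\tau+\sum_j2^j\tau\,\mathbf 1\{Y\ge2^j\tau\}$. Thus $\sum_j2^j\,\mathbb P(Y\ge2^j\tau)\ge7$. Now use independence and $1-x\le e^{-x}$. ∎

### B.2 The Thinned Sampler: Theorem 6.1(a)

**The planner's value.** Fix $\Gamma\in\mathcal G_\epsilon$ and a plan in (4) with expected cost at most $2T(\epsilon)$. When truncated after $\lceil4T(\epsilon)/c_0\rceil$ rounds, it still reaches $\|F_X\|_F\ge1$ with probability at least $1/2$.

Concatenate $M$ independent truncated copies. Since $\|F_X\|_F^2$ is superadditive, $\|F_X\|_F$ is at least the number of successes divided by $\sqrt M$. Take $H=F_X/\|F_X\|_F$, or $H=0$ if $F_X=0$. Then $\mathbb E\langle H,F_X(\Gamma)\rangle\ge\sqrt M/2\ge8\Lambda$.

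Each feasible plan defines a linear functional $\Gamma\mapsto\mathbb E\langle H,F_X(\Gamma)\rangle$. There are finitely many deterministic sampling rules of length at most $N$, the matrix $H$ ranges over a compact set, and plans can be mixed. The feasible functionals therefore form a compact convex set. By the minimax theorem, the planner's value is at least $8\Lambda$.

**A correct prediction.** Let $u=0$ and condition on $X,H,\xi$. The entries of $y$ are independent, centered and 1-sub-Gaussian. For a matrix $H'$ with zero diagonal and $\lambda\ge1$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\mathbb P\big(|y^\top H'y|>\lambda\|H'\|_F\big)\le2e^{-\lambda/C}$$
for an absolute constant $C$. Apply this to $H$ restricted to the real rounds. Each linear test fires with probability at most $2e^{-\lambda^2/2}$.

A run contains at most $16N$ executions, so its alarm probability is at most $32N(e^{-\lambda/C}+Ne^{-\lambda^2/2})$. Since $\log N=O(L+\log C_4)$, this is at most $0.1$ for large $C_4$. We also take $C_4$ large enough that $\lambda\ge2$.

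**A bad prediction.** Suppose the greedy policy has regret above $3\epsilon$. Put $v_t=\phi_t^\top u$ and $Y=v^\top Hv=\langle H,F_X(uu^\top)\rangle$. By (2) we have $\mathbb EY\ge8\Lambda$, and also $Y\le\|v\|^2\le4N$.

Real and simulated contexts have the same law. Hence $(X,H)$ has the same distribution at every level and is independent of $\xi$. By Lemma B.1, with probability at least $1-e^{-7}$ some execution has $pY\ge\Lambda$.

Condition on all the lists and matrices, and fix such an execution. Its $y_t$ are independent, with mean $pv_t$ and variance at most $5p$. Let $h_t$ be row $t$ of $H$.

*Case 1: $\sqrt p\,|(Hv)_t|>10\lambda\|h_t\|$ for some $t$.* The mean of $(Hy)_t$ exceeds $10\lambda\sqrt p\,\|h_t\|$ in absolute value, and its variance is at most $5p\|h_t\|^2$. By Markov's inequality, its threshold exceeds $5\lambda\sqrt p\,\|h_t\|$ with probability at most $0.04$. By Chebyshev's inequality, this test fires with probability at least $1-0.04-1/(5\lambda^2)\ge0.9$.

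*Case 2: there is no such $t$.* Then $\|Hv\|^2\le100\lambda^2/p$. With $e=y-pv$,
$$y^\top Hy=p^2Y+2p\,v^\top He+e^\top He.$$
The last two terms are centered and uncorrelated because $H$ has zero diagonal. Their variances sum to at most
$$20p^3\|Hv\|^2+50p^2\le2050\lambda^2p^2.$$
The mean is at least $205\lambda p$, and the threshold exceeds $5\lambda p$ with probability at most $0.04$. The quadratic test therefore fires with probability at least $1-0.04-2050/200^2\ge0.9$.

A run thus raises an alarm with probability at least $0.89$. Hoeffding's inequality for the majority of runs gives both error guarantees.

**Cost.** Each level costs at most $2^j\cdot2^{-j}\cdot2MT(\epsilon)$ in expectation. There are $O(L)$ levels, and $M=O(L^2)$. ∎

### B.3 The Lower Bounds: Theorems 6.1(b) and 6.2(b)

Let $\mathbb P_0$ denote the environment with $\theta^\star=0$ and standard Gaussian noise.

**Lemma B.2.** *Let $\Gamma\in\mathcal G_\epsilon$ and $\bar B\ge c_0$. Suppose an $(\epsilon_-,1/100)$-sound algorithm certifies $0$ and has expected cost at most $\bar B$ under $\mathbb P_0$. Then its list $X$ satisfies*
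$$\mathbb P_0\big(\|F_X(\Gamma)\|_F>\alpha\big)\ge\frac1{200},\qquad\text{where }\alpha=\frac1{C_2\sqrt{\log(2K\bar B/c_0)}}.$$

*Proof.* Suppose not, and put $n_0=\lceil200\bar B/c_0\rceil$. Modify the algorithm so that it stops and abstains in either of two situations:

- it is about to start round $n_0+1$;
- it has just chosen a pair that would push $\|F_X(\Gamma)\|_F$ above $\alpha$. That pair is discarded before its reward is observed.

The modified algorithm is still sound. By (1), it abstains under $\mathbb P_0$ with probability at most $0.02$.

Let $\eta=1/(C_3\log(2Km))$ and $\Gamma'=\eta\Gamma$. Under the alternative $\mathbb P_1$, draw $\theta\sim\mathcal N(0,\Gamma')$ and give the pair with feature $\phi$ the noise law $\mathcal N(0,1-\|\phi\|_{\Gamma'}^2)$. This law is admissible by (6). We take the constants large enough that $\alpha,\eta\le1/2$.

**Step 1: the posterior.** The sampling probabilities do not depend on $\theta$ given the history, so the usual Gaussian formulas apply. After $t$ observations the posterior is $\mathcal N(\bar\theta_t,\Gamma'-D_t)$, where
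$$D_t=\Gamma'\Phi_t^\top(I+\eta F_t)^{-1}\Phi_t\Gamma'\preceq2\,\Gamma'\Phi_t^\top\Phi_t\Gamma'.$$
Here $\Phi_t$ has the observed features as rows, and $F_t$ is the current $F_X(\Gamma)$. All quantities are frozen after stopping.

We have $\|\Phi_t\Gamma'\Phi_t^\top\|_{\rm op}\le\eta(1+\alpha)$. For an observed round, $w_t:=\|\phi_t\|_{D_{t-1}}^2\le2\eta^2\sum_{t'<t}(\phi_t^\top\Gamma\phi_{t'})^2$. Consequently,
$$D_t\preceq3\eta\,\Gamma',\qquad\sum_tw_t\le\alpha^2.\tag{8}$$

Fix $x\in\mathbb R^d$. Given the past and the current context and action, the increment of $x^\top\bar\theta_t$ is a centered Gaussian with variance $x^\top(D_t-D_{t-1})x$. Therefore, for all real $\zeta$,
$$\mathbb E_1\exp\big(\zeta x^\top\bar\theta_t-\tfrac12\zeta^2\|x\|_{D_t}^2\big)=1.\tag{9}$$

**Step 2: the transcripts are close.** Under $\mathbb P_1$, the predictive law of $r_t$ is $\mathcal N(\hat r_t,1-w_t)$, where $\hat r_t=\phi_t^\top\bar\theta_{t-1}$. The chain rule for the transcript laws gives
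$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\tfrac12\mathbb E_1\sum_t\big[\hat r_t^2-w_t-\log(1-w_t)\big]\le\tfrac12\mathbb E_1\sum_t\hat r_t^2+\tfrac12\alpha^2.$$
Let $\rho=\alpha^2/n_0$ and integrate (9) over $\zeta\sim\mathcal N(0,1/\rho)$. For a feature $x$ we have $\|x\|_{D_t}^2\le1$, and so
$$\mathbb E_1\exp\frac{(x^\top\bar\theta_t)^2}{2(\rho+\|x\|_{D_t}^2)}\le\sqrt{2/\rho}.$$

Draw $s_1,\dots,s_{n_0}$ in advance, and define
$$R^*=\max_{t\le n_0,\ a}\ \frac{(\phi(s_t,a)^\top\bar\theta_{t-1})^2}{2\big(\rho+\|\phi(s_t,a)\|^2_{D_{t-1}}\big)}.$$
The context $s_t$ is independent of $(\bar\theta_{t-1},D_{t-1})$. Jensen's inequality thus gives $\mathbb E_1R^*\le\log(Kn_0\sqrt{2/\rho})$. Whichever actions are chosen, (8) implies
$$\sum_t\hat r_t^2\le2R^*\sum_t(\rho+w_t)\le4\alpha^2R^*.$$
It follows that, for large $C_2$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2\alpha^2\log(2Kn_0^2/\alpha)+\tfrac12\alpha^2\le2\cdot10^{-4}.$$
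By Pinsker's inequality, the algorithm abstains under $\mathbb P_1$ with probability at most $0.03$.

**Step 3: the output is often bad.** Let $\hat\pi$ be the output, or an arbitrary fixed policy in case of abstention. Put
$$h(\theta)=\mathbb E_s\max_az(s,a)^\top\theta,\qquad g(\theta)=h(\theta)+h(-\theta),\qquad\bar g=\mathbb E_1g(\theta).$$
The regret of $\hat\pi$ equals $h(\theta)-\mathbb E_sz(s,\hat\pi(s))^\top\theta$ and lies in $[0,g(\theta)]$. By symmetry, $\mathbb E_1h(\theta)=\bar g/2$.

Let $\bar\sigma=\mathbb E_s\max_a\|z(s,a)\|_{\Gamma'}$, so that $\bar\sigma\ge\epsilon\sqrt{\eta/K}$. Since $\sum_az(s,a)=0$, we have $g(\theta)\ge\mathbb E_s\max_a|z(s,a)^\top\theta|$. A standard normal variable has mean absolute value above $0.79$, so $\bar g\ge0.79\bar\sigma$.

By (8) and (9), $x^\top\bar\theta_{n_0}$ is sub-Gaussian with variance proxy $3\eta\|x\|_{\Gamma'}^2$. Conditioning on the transcript and applying the maximal inequality gives, for large $C_3$,
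$$\mathbb E_1\mathbb E_s\,z(s,\hat\pi(s))^\top\theta\le\mathbb E_s\mathbb E_1\max_az(s,a)^\top\bar\theta_{n_0}\le\sqrt{6\eta\log K}\,\bar\sigma\le0.05\bar g.$$
The expected regret is therefore at least $0.45\bar g$.

As a function of the underlying standard Gaussian vector, $g$ is a seminorm. It dominates the absolute value of a linear functional with the same Lipschitz constant, so that constant is at most $\bar g/0.79$. By the Gaussian Poincaré inequality, the variance is at most the squared Lipschitz constant. Hence $\mathbb E_1g^2\le2.61\bar g^2$, and Cauchy–Schwarz gives
$$\mathbb P_1(\text{regret}>0.05\bar g)\ge0.4^2/2.61>0.06.$$
Choose $C_1$, after $C_3$, so that $\epsilon_-\le0.05\cdot0.79\,\epsilon\sqrt{\eta/K}$. Then $\epsilon_-\le0.05\bar g$.

**Step 4: the prior mostly lies in $\Theta$.** The variable $\theta^\top Q_j\theta/\eta$ is a weighted sum of independent $\chi_1^2$ variables, with nonnegative weights of total at most $1$. Hence $\mathbb E_1\exp(\theta^\top Q_j\theta/(4\eta))\le e^{1/2}$. For large $C_3$,
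$$\mathbb P_1(\theta\notin\Theta)\le2me^{-1/(4\eta)}\le0.01.$$

So, with probability at least $0.06-0.03-0.01=0.02$, the parameter lies in $\Theta$ and the algorithm returns a policy with regret above $\epsilon_-$. Soundness, averaged over the prior, bounds this probability by $0.01$. This is a contradiction. ∎

*Proof of Theorem 6.1(b).* Let $B$ be the expected cost under $\mathbb P_0$. We may assume $B\le T(\epsilon)$ and apply Lemma B.2 with $\bar B=T(\epsilon)$. Under $\mathbb P_0$ the rewards are independent standard normals, so a plan can simulate the algorithm with private randomness.

Run independent copies of that plan until $\lceil\alpha^{-2}\rceil$ of them have $\|F_X(\Gamma)\|_F>\alpha$. Superadditivity and Wald's identity give
$$T(\Gamma)\le200\lceil\alpha^{-2}\rceil B=O(LB).$$
Take the supremum over $\Gamma\in\mathcal G_\epsilon$. ∎

For the remaining proofs, put $M_t=\Gamma^{1/2}\phi_t\phi_t^\top\Gamma^{1/2}$, so that $\|F_X(\Gamma)\|_F^2=\sum_{t\ne t'}\langle M_t,M_{t'}\rangle$. If round $t$ uses the policy $\pi_t$, then the conditional mean of $M_t$ is
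$$\bar M_t=\bar c_{\pi_t}\Gamma^{1/2}A_{\pi_t}\Gamma^{1/2}\succeq0,\qquad\|\bar M_t\|_F\le\bar c_{\pi_t}\kappa(\Gamma).$$

*Proof of Theorem 6.2(b).* Given the policies of a static sampler, the $M_t$ are independent. The conditional mean of $\|F_X\|_F^2$ is then at most $\|\sum_t\bar M_t\|_F^2$. For a sampler of expected cost $B$, this gives
$$\mathbb E\|F_X(\Gamma)\|_F\le\mathbb E\sum_t\|\bar M_t\|_F\le B\kappa(\Gamma).\tag{10}$$
By (6), $\kappa(\Gamma)\le1/c_0$, so $T_{\rm stat}(\epsilon)\ge c_0$. We may assume $B\le T_{\rm stat}(\epsilon)$. Lemma B.2 with $\bar B=T_{\rm stat}(\epsilon)$ gives $B\kappa(\Gamma)\ge\alpha/200$ for every $\Gamma\in\mathcal G_\epsilon$. ∎

### B.4 The Block Sampler: Theorem 6.2(a) and (c)

**Lemma B.3.** *For any design and any $b\ge c_0$, a run of Algorithm 1 has expected cost $O(bJ^2)$. Its alarm probability is at least $0.99$ if $\|u\|_W^2\ge4/b$, and at most $0.11$ if $\|u\|_W^2\le1/(160b)$.*

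*Proof.* Each level costs $800Rb$ in expectation. For a pair $(\pi,H)$, let $q=u^\top A_\pi HA_\pi u$. Since $0\preceq A_\pi^{1/2}HA_\pi^{1/2}\preceq I$, we have $0\le q\le4/c_0$ and $u^\top A_\pi HA_\pi HA_\pi u\le q$.

The compound Poisson sum $Z$ has mean $b_jA_\pi u$ and covariance at most $5b_jA_\pi$. Thus $Z^\top HZ'/b_j$ has mean $x=b_jq$ and variance at most $10x+25$. By Chebyshev's inequality, a trial falls on the wrong side of $100$ with probability at most $1/4$ whenever $x\le50$ or $x\ge200$. By Hoeffding's inequality, all such pairs get the correct majority, except with probability $2^{J+1}e^{-R/8}\le0.002$.

Put $\tau=1/(2b)$, so that $x\ge200$ means $q\ge2^j\tau$. If $\mathbb Eq=\|u\|_W^2\ge8\tau$, Lemma B.1 supplies such a pair with probability at least $1-e^{-7}$. If $\mathbb Eq\le\tau/80$, the expected number of pairs with $x>50$ is
$$\mathbb E\sum_j2^j\,\mathbf 1\{2^j<4q/\tau\}\le8\,\mathbb Eq/\tau\le0.1.\qquad∎$$

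*Proof of (a).* For fixed $\pi$, the maximum of $\langle A_\pi HA_\pi,\Gamma\rangle$ over admissible $H$ is $\|A_\pi^{1/2}\Gamma A_\pi^{1/2}\|_F$, attained at a multiple of $\Gamma$. The matrices $W$ of designs on deterministic policies form a compact convex set. By the minimax theorem, the planner achieves $\langle W,\Gamma\rangle\ge1/b$ on $\mathcal G_\epsilon$. By (2), a bad prediction has $\|u\|_W^2\ge4/b$. Apply Lemma B.3 and take the majority of runs. ∎

*Proof of (c).* Fix $\Gamma\in\mathcal G_\epsilon$. We have $\kappa(\Gamma)>0$, because $\Gamma\ne0$, the features span $\mathbb R^d$, and $\mu$ has full support. Play a maximizing policy $\pi$ for $n_0$ rounds.

The $M_t$ are then i.i.d. with mean $\bar M$, and $\|M_t\|_F\le1$ by (6). Put $f=\|\bar M\|_F=\bar c_\pi\kappa(\Gamma)\le1$. We have $0\le\langle M_1,M_2\rangle\le1$ and $0\le\langle M_1,\bar M\rangle\le f$, and both variables have mean $f^2$. So $\sum_{t'<t}\langle M_t,M_{t'}\rangle$ has mean $\binom{n_0}2f^2$ and variance at most $(n_0f)^2+(n_0f)^3$. For a suitable $n_0=O(1/f)$, it is at least $1$ with probability at least $1/2$. Repeating until success gives $T(\Gamma)=O(1/\kappa(\Gamma))$.

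For the converse, let $\Gamma_1$ minimize $\kappa$ over $\{\Gamma\succeq0:\ell(\Gamma)\ge1\}$. A minimizer exists because $\kappa$ is continuous, homogeneous and positive on nonzero positive semidefinite matrices. For small $\epsilon$, the matrix $\Gamma=\epsilon^2\Gamma_1$ lies in $\mathcal G_\epsilon$ and attains $T_{\rm stat}(\epsilon)$.

Take a plan in (4) with expected cost at most $2T(\Gamma)$. Stop it before $\sum_t\bar c_{\pi_t}$ would exceed $B=8T(\Gamma)$. By Markov's inequality, the stopped plan has $y:=\mathbb E\|F_X\|_F^2\ge3/4$.

This plan uses at most $B/c_0$ rounds. For the fixed instance, $B$ is at most a constant times $\epsilon^{-2}$ by the first part, and $\|M_t\|_F^2$ is at most a constant times $\epsilon^4$. Hence $\sum_t\|M_t\|_F^2\le1$ for small $\epsilon$. All the inner products below are nonnegative, so
$$y=2\,\mathbb E\sum_t\Big\langle\bar M_t,\sum_{t'<t}M_{t'}\Big\rangle\le2\,\mathbb E\Big\langle\sum_t\bar M_t,\sum_tM_t\Big\rangle\le2B\kappa(\Gamma)\sqrt{y+1}.$$
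Since $y\ge3/4$, this forces $B\kappa(\Gamma)\ge1/4$. Therefore $T(\Gamma)\ge T_{\rm stat}(\epsilon)/32$. ∎

### B.5 Proof of Corollary 6.3

**(a)** Let $c_a$ be the cost of action $a$, and put $k_a=\lceil nc_{\min}/c_a\rceil\le n$. Then $\sqrt{k_a}\,c_a\le G$.

Draw $a$ uniformly, and then draw a uniformly random set $U$ of $k_a$ contexts. Let $\pi$ play $a$ on $U$ and a cheapest action elsewhere, so that $n\bar c_\pi\le2k_ac_a$. Choose a diagonal $H$ for which $A_\pi HA_\pi$ equals $1/(2k_aG)$ on the cells $U\times\{a\}$ and zero elsewhere. Then
$$\|A_\pi^{1/2}HA_\pi^{1/2}\|_F=\frac{\sqrt{k_a}\,n\bar c_\pi}{2k_aG}\le1,\qquad\|u\|_W^2=\frac{\mathbb E_s\sum_au_{s,a}^2}{2KG}.$$

Run Algorithm 1 on fresh data with this design, $\theta_0=\hat r$ and $b=16KG/\epsilon^2$. By (7), regret above $\epsilon$ implies $\mathbb E_s\sum_au_{s,a}^2>\epsilon^2/2$, and hence $\|u\|_W^2>4/b$. The stated tolerance is exactly $\|u\|_W^2\le1/(160b)$. Lemma B.3 and a majority of runs give the claim.

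**(b)** The first claim follows from Proposition 5.1 and Theorem 6.1(b).

For a fixed policy $\pi$, the diagonal entries of $A_\pi$ at the most expensive action sum to at most $1/c_{\max}$. So at least half of them are at most $2/(nc_{\max})$. Let $\Gamma$ be diagonal, with entry $8\epsilon^2\le1$ on those cells and zero elsewhere. Then $\Gamma\in\mathcal G_\epsilon$ and
$$\|A_\pi^{1/2}\Gamma A_\pi^{1/2}\|_F\le\frac{16\epsilon^2}{\sqrt n\,c_{\max}}.$$
We may assume that the expected cost $B$ is at most $\bar B=\sqrt n\,c_{\max}/\epsilon^2$. Lemma B.2 and the first inequality of (10) then give $16\epsilon^2B/(\sqrt n\,c_{\max})\ge\alpha/200$, which is the second claim. ∎
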